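# Sharp consistency thresholds and double descent in Bayesian inference for Gamma-type Lévy subordinators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny, Gugushvili, Schauer and Spreij estimate a Lévy density $\beta x^{-1}e^{-\alpha x-\theta(x)}$ from $n$ unit increments, using independent uniform priors on $N$ bins. They prove posterior consistency when $N\to\infty$ and $N/n\to0$. We determine how far this can be improved, for known $\beta>1/2$ and a Hölder function $\theta$ with compact support in $(0,\infty)$. The condition $N/n\to0$ is necessary at every such truth. Given $N\to\infty$, the posterior of $e^{-\theta}$ is consistent in $L^2$ if and only if $N=o(n^{1/(2\beta+1)})$. The posterior mean is inconsistent at this threshold, but becomes consistent again beyond it, as long as $N=o(n)$. For Hölder exponent $\lambda\le1$ with $\lambda<\beta$, and for large enough Lipschitz balls when $\beta=1$, we find the exact order of the worst-case risks for every $N$. The Hellinger risk and the risk of the posterior mean are minimax at exactly two orders of magnitude of $N$.

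## 1. Introduction

In this paper we determine, for every number of bins, the accuracy of the nonparametric Bayesian procedure of Belomestny et al. (2019), referred to below as BGSS. Their model perturbs the Lévy density of a Gamma process by a factor $e^{-\theta}$. Their prior makes $\theta$ linear on each of $N$ bins, with independent coefficients. For shape parameter $\beta=1$ they prove two consistency theorems, one in Hellinger distance for the law of an increment and one in a weak topology for the Lévy measure. Both assume $N\to\infty$ and $N/n\to0$.

One may try to improve these theorems by allowing more bins, by strengthening the topology, or by proving a rate. We settle all three questions under the conditions of Section 2, which allow any known $\beta>1/2$.

* The number of bins cannot be increased. If $N/n\not\to0$, both theorems fail at every admissible truth.
* The weak topology can be replaced by $L^2$ exactly when $N=o(n^{1/(2\beta+1)})$. For $\beta=1$ this means $N=o(n^{1/3})$.
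* Under the smoothness restriction of Theorem 3.1, the risk falls, rises, falls and rises again as $N$ grows. At the second minimum the posterior mean is minimax in $L^2$, although the posterior itself is inconsistent in $L^2$.

The upper and lower bounds agree up to constant factors.

### 1.1. Literature overview

Estimating a Lévy measure from low frequency data is an ill-posed inverse problem; see Neumann and Reiß (2009). Suppose the characteristic function decays like $|u|^{-\beta}$ and the Lévy density is locally $\lambda$-Hölder. Then the minimax squared $L^2$ rate is $n^{-2\lambda/(2\beta+2\lambda+1)}$; see Kappus (2015). We claim no novelty for this exponent.

Bayesian rates for compound Poisson processes were obtained by Gugushvili et al. (2015) and Nickl and Söhl (2019). Wang and Martin (2021) study a Gibbs posterior, under conditions on the spacing of the observations. For the present model, the survey of Belomestny et al. (2023) reports consistency. We know of no published rates or lower bounds for this posterior.

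Related phenomena are known in linear problems. Gamboa and Gassiat (1997) connect independent priors on refining grids with entropy regularisation, and Lassas and Siltanen (2004) show that a prior can change character under refinement. Knapik et al. (2011) show that a rough Gaussian prior can be optimal after rescaling. The term double descent comes from Belkin et al. (2019); see also Hastie et al. (2022). Here the model is nonlinear, the likelihood has no closed form, and the prior is neither Gaussian nor rescaled.

Our proofs borrow several ideas:

* ratios of prior masses (Ghosal et al., 2000), and their use for lower bounds (Castillo, 2008);
* fractional moments of integrated likelihoods (Walker, 2004);
* exponential tilting of the prior, as in Gamboa and Gassiat (1997);
* Gaussian integration for quadratic forms (Hsu et al., 2012);
* the covariance between an estimator and the data as a measure of degrees of freedom (Efron, 2004).

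### 1.2. Structure of the paper

Section 2 describes the model and the prior. Section 3 states and proves the main results. Section 4 illustrates them, and Section 5 lists what remains open. Appendices A, B and C contain technical results on the model, the prior and the likelihood.

## 2. Statistical problem and approach

### 2.1. Statistical problem

Fix $\beta>1/2$, an interval $I=[a,b]$ with $0<a<b$, and numbers $0<\underline\alpha<\overline\alpha$ and $\overline\theta>0$. We call these the model constants. Let $X$ be a driftless subordinator with Lévy density
$$v(x)=\frac\beta x e^{-\alpha x-\theta(x)},\qquad x>0,$$
where $\theta$ vanishes outside $I$. We observe $Z_i=X_i-X_{i-1}$ for $i=1,\dots,n$. Any other fixed spacing only multiplies $\beta$ by that spacing.

Let $f$ be the restriction of $e^{-\theta}$ to $I$. The parameter is $\vartheta=(\alpha,f)$, and $p_\vartheta$ is the density of $Z_1$. The true values are $\vartheta_0=(\alpha_0,f_0)$ and $p_0$.

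**Condition 1.** We have $\alpha_0\in[\underline\alpha,\overline\alpha]$. The function $\theta_0$ vanishes outside $I$, satisfies $\|\theta_0\|_\infty\le\theta^\circ$, and obeys $|\theta_0(x)-\theta_0(y)|\le L|x-y|^\lambda$ for all $x,y>0$. Here $0<\theta^\circ<\overline\theta$, $0<\lambda\le1$ and $L>0$.

We write $\Theta_0$ for the set of these parameters.

### 2.2. Prior

**Condition 2.** The interval $I$ is divided into $N$ equal bins $B_k$, and $\theta(x)=\rho_k+s_kx$ on $B_k$. Under the prior $\Pi$, each $\rho_k$ and $s_k$ is uniform on $[-\overline\theta,\overline\theta]$, and $\alpha$ is uniform on $[\underline\alpha,\overline\alpha]$. All these variables are independent.

For $\beta=1$ these are the conditions of BGSS. Both $\Theta_0$ and the support of $\Pi$ lie in
$$\Theta=[\underline\alpha,\overline\alpha]\times\{f:\ |\log f|\le\overline\theta(1+b)\text{ on }I\}.$$

We write $\Pi_n$ for the posterior given $Z_1,\dots,Z_n$, and $\Pi_n[\,\cdot\,]$ for posterior expectation. The posterior mean is $\bar f=\Pi_n[f]$. With $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, we study the risks
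$$R_H=E_0\Pi_n[h^2(p_\vartheta,p_0)],\qquad R_M=E_0\|\bar f-f_0\|_2^2,\qquad R_P=E_0\Pi_n[\|f-f_0\|_2^2].$$
All three losses are bounded. Consistency in probability is therefore equivalent to convergence of the corresponding risk to zero.

### 2.3. Notation

Functions on $I$ are extended by zero. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, $\|\cdot\|_-$ for the norm of the Sobolev space $H^{-\beta}(\mathbb R)$, and $\mathcal{KL}$ for the Kullback–Leibler divergence. Put
$$\Delta(\vartheta,\vartheta')=|\alpha-\alpha'|+\|f-f'\|_-,\qquad \Delta=\Delta(\vartheta,\vartheta_0).$$

A partition of $I$ into $J$ intervals is *regular* if all their lengths are within a factor 2 of $|I|/J$. For such a partition, $P$ is the $L^2$ projection onto piecewise polynomials of degree less than $q=\lceil\beta\rceil$.

Fix $\psi,\zeta\in C_c^\infty(0,1)$ of unit $L^2$ norm, with $\psi\ge0$ and with $\zeta$ orthogonal to all polynomials of degree at most $q$. Their copies on the $j$th cell, rescaled to unit norm, are $\psi_j$ and $\zeta_j$.

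For a bounded function $w$, define the tilted prior and its mean by
$$\Pi^w(\mathrm d\vartheta)\propto e^{N\langle w,f\rangle}\Pi(\mathrm d\vartheta),\qquad m_w=\Pi^w[f].$$
Under $\Pi^w$, the variable $\alpha$ and the pairs $(\rho_k,s_k)$ are still independent.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $n$ or $N$. They are uniform over $\Theta_0$ unless a truth has been fixed.

## 3. Posterior risk and consistency

### 3.1. Main results

Define the effective dimension
$$d=\max\Big\{1,\ \min\big(N,\ (n/N)^{1/(2\beta)}\big)\Big\}.$$

**Theorem 3.1.** *Assume Conditions 1 and 2, with $\beta>1/2$. Suppose that either $\lambda<\beta$, or $\lambda=\beta=1$ and $L\ge L_0$, where $L_0$ depends only on the model constants. Then for all large $n$, uniformly in $N\ge1$,*
$$\sup_{\Theta_0}R_H\asymp\frac dn+d^{-2\beta-2\lambda},\qquad 
\sup_{\Theta_0}R_M\asymp\frac{d^{2\beta+1}}n+d^{-2\lambda},$$
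$$\sup_{\Theta_0}R_P\asymp\min\Big\{1,\ \frac{N^{2\beta+1}}n+N^{-2\lambda}\Big\}.$$

The following heuristic explains $d$. At frequency $j\le N$, the data have precision of order $nj^{-2\beta}$ and the prior has precision of order $N$. So the data prevail up to frequency $d$. Once $N$ exceeds $n^{1/(2\beta+1)}$, adding bins increases the amount of smoothing.

The second theorem concerns each individual truth. As in BGSS, weak consistency refers to weak convergence of the finite measures $(x^2\wedge1)v(x)\,\mathrm dx+\big(\int_0^1xv(x)\,\mathrm dx\big)\delta_0$.

**Theorem 3.2.** *Assume Condition 2, with $\beta>1/2$ and $N=N_n\to\infty$. Fix any $\vartheta_0$ satisfying Condition 1, and put $t_n=N_n^{2\beta+1}/n$.*

1. *The posterior is Hellinger consistent if and only if it is weakly consistent, and this happens if and only if $N_n/n\to0$.*
2. *The posterior of $f$ is consistent in $L^2$ if and only if $t_n\to0$.*
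3. *The posterior mean $\bar f$ is consistent in $L^2$ if and only if $N_n/n\to0$ and $(t_n)$ has no limit point in $(0,\infty)$.*

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, each of $\sup R_H$ and $\sup R_M$ has the minimax order if and only if $N$ stays within a bounded factor of one of*
$$N_1=n^{1/(2\beta+2\lambda+1)},\qquad N_2=n^{(2\lambda+1)/(2\beta+2\lambda+1)}.$$
*For $N\asymp N_2$, the posterior of $f$ is inconsistent in $L^2$ at every point of $\Theta_0$.*

In Subsections 3.2 and 3.3 we work under the assumptions of Theorem 3.1 and take $n$ large. Lemma A.2 and Jensen's inequality give
$$R_H\asymp E_0\Pi_n[\Delta^2]\ge E_0\|\bar f-f_0\|_-^2,\qquad R_P\ge R_M\ge E_0\|\bar f-f_0\|_-^2.\tag{3.1}$$

### 3.2. Upper bounds

Put $\epsilon_*^2=d/n+d^{-2\beta-2\lambda}$, and note that $n\epsilon_*^2\ge n^{1/(2\beta+2\lambda+1)}\ge\log n$. We consider a radius $\epsilon$ with $n\epsilon^2\ge d\vee\log n$ in two situations.

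**(C) Coarse grid.** Here $d_0\le N\le n^{1/(2\beta+1)}$ for a large constant $d_0$, so $d=N$. Moreover $\vartheta_0\in\Theta_0$ and $\epsilon=\epsilon_*$.

**(F) Fine grid.** Here $n^{1/(2\beta+1)}<N\le n$, so $Nd^{2\beta}=n$. Moreover $\vartheta_0\in\Theta$, and there are functions $w$ on $\mathbb R$ and $g$ on $I$ with
$$\|w\|_\infty\le A,\quad N\|w\|_{H^\beta}\le An\epsilon,\quad \|g-f_0\|_-\le A\epsilon,\quad \|g-m_w\|_\infty\le\min(\gamma_0,Ad^\beta\epsilon).$$
The number $A$ is a constant, and $\gamma_0>0$ is sufficiently small given $A$.

The next proposition is proved in Appendices B and C.

**Proposition 3.4.** *In either situation there is a constant $C_1$ such that the measure $\mu=\Pi/\Pi(\Delta\le C_1\epsilon)$ has the following properties.*

*(i) There is a regular partition with $J\asymp d$ cells for which the following holds. Put $\xi=(\sqrt n\,d^{-\beta}\langle\psi_j,f-f_0\rangle)_{j\le J}$. For every $r\ge\epsilon$, the image under $\xi$ of $\mu$ restricted to $\{\Delta\le r\}$ has Lebesgue density at most $e^{Cn\epsilon r}$.*

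*(ii) In situation (F), $\mathrm d\mu/\mathrm d\Pi^w\le e^{Cn\epsilon(\epsilon+\Delta)}$.*

*(iii) With $V=\log\int(\mathrm d\Pi_n/\mathrm d\mu)^2\,\mathrm d\mu$, we have $E_0\Pi_n[\Delta^4]\lesssim\epsilon^4$ and $E_0V^+\lesssim n\epsilon^2$.*

*In situation (F) all constants depend only on $A$ and the model constants.*

By Jensen's inequality, $\Pi_n[\log(\mathrm d\Pi_n/\mathrm d\mu)]\le V$. In situation (F), parts (ii) and (iii), followed by (B.2), therefore give
$$E_0\mathcal{KL}(\Pi_n,\Pi^w)\lesssim n\epsilon^2,\qquad E_0\|\bar f-g\|_2^2\lesssim n\epsilon^2/N=d^{2\beta}\epsilon^2.\tag{3.2}$$

*Proof of the upper bounds in Theorem 3.1.* If $d<d_0$, the claimed bounds are of order one and there is nothing to prove. Let $d\ge d_0$.

On a fine grid, Lemma B.3 shows that (F) holds with $g=f_0$ and $\epsilon=\epsilon_*$, because $Nd^{\beta-\lambda}=nd^{-\beta-\lambda}$. So on either grid, part (iii) and (3.1) give $R_H\lesssim\epsilon_*^2$. On a fine grid, (3.2) gives the bound for $R_M$, and the bound for $R_P$ is trivial.

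On a coarse grid, $f-f_0$ oscillates by $O(N^{-\lambda})$ on each bin. Since $\psi\ge0$, (A.2) gives
$$\|f-f_0\|_2^2\lesssim\sum_{k\le N}\langle\psi_k,f-f_0\rangle^2+N^{-2\lambda}\lesssim N^{2\beta}\Delta^2+N^{-2\lambda}.$$
Hence $R_M\le R_P\lesssim N^{2\beta}\epsilon_*^2$. ∎

### 3.3. Lower bounds

We first show that the variance terms are present at every truth.

**Proposition 3.5.** *Fix $K$. If $n\le Kd^{2\beta+2\lambda+1}$, then $R_H\gtrsim d/n$ and $R_M\gtrsim d^{2\beta+1}/n$ at every $\vartheta_0\in\Theta_0$.*

*Proof.* Take $\epsilon=\epsilon_*$. The assumption gives $n\epsilon^2\asymp d$, $d\to\infty$ and $\epsilon\to0$, so Proposition 3.4 applies.

Fix $a'$ with $a<a'<\min(b,2a)$. Fix $\chi\in C_c^\infty(0,2a)$ with $0\le\chi\le1$ and $\chi=1$ on $[a/2,a']$. An increment smaller than $2a$ contains at most one jump from $I$. In the notation of (A.3), this means that
$$p_\vartheta(x)=c_\vartheta e^{-\alpha x}(\kappa+\kappa*u)(x),\qquad 0<x<2a,\tag{3.3}$$
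where $u=\beta(f-1)/x$ on $I$.

*Step 1: a local inverse inequality.* We claim that for $\vartheta,\vartheta'\in\Theta$ and $\phi\in C_c^\infty(a,a')$,
$$|\langle\phi,f-f'\rangle|\lesssim\|\phi\|_{H^\beta}\|\chi(p_\vartheta-p_{\vartheta'})\|_2.\tag{3.4}$$

On $[a/2,a]$ the function $\log(p_\vartheta/p_{\vartheta'})$ is affine. Hence $|c_\vartheta-c_{\vartheta'}|+|\alpha-\alpha'|\lesssim\|\chi(p_\vartheta-p_{\vartheta'})\|_2$. By (3.3), the same bound holds for the $L^2[a,a']$ norm of $y=e^{-x}\,(\kappa*(u-u'))$.

Let $\phi^\sharp$ have Fourier transform $(1-\mathrm iz)^\beta\hat\phi(z)$. Then
$$\langle\phi,e^{-x}(u-u')\rangle=\langle\phi^\sharp,y\rangle,\qquad \|\phi^\sharp\|_2=\|\phi\|_{H^\beta}.$$
Now $\phi^\sharp$ is the convolution of $(1-\partial)^q\phi$ with a probability measure on $(-\infty,0]$, so it vanishes to the right of $a'$. Also $y$ vanishes to the left of $a$. The Cauchy–Schwarz inequality gives (3.4), after replacing $\phi$ by $xe^x\phi/\beta$.

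*Step 2: posterior spread.* Let $\bar p_n=\Pi_n[p_\vartheta]$. Choose $C_2\ge1$ with $E_0\Pi_n(\Delta>C_2\epsilon)\le1/4$. For $0<\eta<1$ consider the random set
$$\mathcal A=\{\Delta\le C_2\epsilon,\ \|\chi(p_\vartheta-\bar p_n)\|_2\le\eta\epsilon\}.$$

On $\mathcal A$ we have $|\xi|\lesssim\sqrt d$ by (A.2). At least $cd$ cells lie in $[a,a']$. By (3.4) and (A.2), the corresponding coordinates of $\xi$ range over a set of diameter at most $C\eta\sqrt d$.

In any dimension, a Euclidean ball of radius $R$ has volume at most $e^{\pi R^2}$. So $\xi(\mathcal A)$ lies in a set of volume at most $\eta^{cd}e^{Cd}$. Proposition 3.4(i) and the Cauchy–Schwarz inequality give
$$\Pi_n(\mathcal A)^2\le e^V\mu(\mathcal A)\le e^{V+Cd}\eta^{cd}.$$
With probability at least $3/4$ we have $V\le C'd$. For small $\eta$ it follows that $E_0\Pi_n(\mathcal A)\le1/2$. Therefore
$$E_0\Pi_n[\|\chi(p_\vartheta-\bar p_n)\|_2^2]\gtrsim d/n.\tag{3.5}$$

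Replacing $\bar p_n$ by $p_0$ can only increase the left side, and the densities are uniformly bounded on the support of $\chi$. This proves the bound for $R_H$.

*Step 3: covariance with the data.* Put $g_n=\chi(\bar p_n-p_0)$ and $\mathbb G(g)=n^{-1}\sum_ig(Z_i)-\int gp_0$. We claim that
$$E_0\mathbb G(g_n)\gtrsim d/n.\tag{3.6}$$

Write $\bar p=\bar p_{n-1}$, and let $\Sigma(x,y)$ be the covariance of $p_\vartheta(x)$ and $p_\vartheta(y)$ under $\Pi_{n-1}$. Bayes' formula gives
$$\bar p_n(x)=\bar p(x)+\Sigma(x,Z_n)/\bar p(Z_n).$$
Put
$$U=\int\chi p_0(p_\vartheta-\bar p),\qquad Q(y)=\Pi_{n-1}[Up_\vartheta(y)]/\bar p(y).$$
By exchangeability,
$$E_0\mathbb G(g_n)=E_0\int\chi(x)\Sigma(x,x)\frac{p_0(x)}{\bar p(x)}\,\mathrm dx-E_0\int Qp_0.\tag{3.7}$$

Passing from $n$ to $n-1$ changes $d$ and $\epsilon$ by bounded factors. Also $p_0/\bar p\asymp1$ on the support of $\chi$. So the first term in (3.7) is $\gtrsim d/n$, by (3.5).

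We show that the second term is negligible. Put $\bar\Delta=\Pi_{n-1}[\Delta^4]^{1/4}$. By Lemma A.2, both $|U|$ and $h(p_\vartheta,\bar p)$ are $\lesssim\Delta+\bar\Delta$. Since $\Pi_{n-1}[U]=0$, we have $\int Q\bar p=0$ and
$$Q\bar p=\Pi_{n-1}\big[U(\sqrt{p_\vartheta}-\sqrt{\bar p})(\sqrt{p_\vartheta}+\sqrt{\bar p})\big].$$
The Cauchy–Schwarz inequality gives
$$\int Q^2\bar p\le4\Pi_{n-1}[U^2h^2(p_\vartheta,\bar p)]\lesssim\bar\Delta^4.$$

With $\omega=\underline\alpha/(2\overline\alpha)$, Lemma A.2(a) also gives
$$|Q(y)|\lesssim\min(1,\bar\Delta e^{\overline\alpha y})\le\bar\Delta^\omega e^{\underline\alpha y/2}.$$
Now use $p_0-\bar p=2\sqrt{\bar p}(\sqrt{p_0}-\sqrt{\bar p})+(\sqrt{p_0}-\sqrt{\bar p})^2$ to obtain
$$\Big|\int Qp_0\Big|\lesssim\bar\Delta^2h(p_0,\bar p)+\bar\Delta^\omega\int e^{\underline\alpha y/2}(\sqrt{p_0}-\sqrt{\bar p})^2\,\mathrm dy\lesssim\bar\Delta^{2+\omega}.$$
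The last step uses convexity of $t\mapsto(\sqrt{p_0}-\sqrt t)^2$, (A.4) and Lemma A.2(b). The expectation of this bound is $O(\epsilon^{2+\omega})=o(d/n)$, which proves (3.6).

*Step 4: conclusion.* Expand $g_n$ in the trigonometric basis $(e_l)$ of $[0,2a]$. We have $E_0|\mathbb G(e_l)|^2\lesssim1/n$. Split the series at $|l|=l_0$ and apply Cauchy–Schwarz. Since $\beta>1/2$,
$$\sqrt n\,E_0\mathbb G(g_n)\lesssim l_0^{1/2}(E_0\|g_n\|_2^2)^{1/2}+l_0^{1/2-\beta}(E_0\|g_n\|_{H^\beta}^2)^{1/2}.$$
We know that $E_0\|g_n\|_2^2\lesssim d/n$. Take $l_0=\lceil\eta d\rceil$ with $\eta$ small. Then (3.6) forces
$$E_0\|g_n\|_{H^\beta}^2\gtrsim d^{2\beta+1}/n.$$

On the other hand, by (3.3), on $(0,2a)$ we have
$$p_\vartheta-p_0=c_{\vartheta_0}e^{-\alpha_0x}\,\kappa*(u-u_0)+(c_\vartheta e^{-\alpha x}-c_{\vartheta_0}e^{-\alpha_0x})(\kappa+\kappa*u).$$
Convolution with $\kappa$ maps $L^2(I)$ boundedly into $H^\beta_{\rm loc}$, and the first term is linear in $f-f_0$. Taking posterior means gives
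$$\|g_n\|_{H^\beta}\lesssim\|\bar f-f_0\|_2+\Pi_n[\Delta].$$
Thus $R_M+d/n\gtrsim d^{2\beta+1}/n$. Since $d\to\infty$, the proof is complete. ∎

The next result covers the two ways in which a fine grid causes inconsistency.

**Proposition 3.6.** *Fix $\vartheta_0\in\Theta_0$.*

*(a) For every fixed $K$, we have $E_0\|\bar f-f_0\|_-^2\gtrsim1$ uniformly in $N\ge n/K$.*

*(b) We have $R_P\gtrsim1$ uniformly in $N>n^{1/(2\beta+1)}$.*

*Proof.* (a) The prior mean of $f$ is
$$f_*(x)=\frac{\sinh\overline\theta}{\overline\theta}\cdot\frac{\sinh(\overline\theta x)}{\overline\theta x}>1.$$
Since $f_0$ is continuous and $f_0(a)=1$, we have $f_*\ne f_0$.

Let $\mathcal L(\vartheta)=\prod_i(p_\vartheta/p_0)(Z_i)$ and $\Gamma_n=\sup_\Theta|\log\mathcal L-E_0\log\mathcal L|$. By (A.3) and Lemma A.2(a), the functions $\log(p_\vartheta/p_0)$ are equicontinuous on bounded sets and have the integrable envelope $C(1+x)$. The uniform law of large numbers gives $\Gamma_n/n\to0$ almost surely. Note that $\Gamma_n$ does not depend on $N$.

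The posterior minimises $\mathcal{KL}(\tilde\Pi,\Pi)-\tilde\Pi[\log\mathcal L]$ over probability measures $\tilde\Pi$. Put $\mathcal K=\mathcal{KL}(\Pi_n,\Pi)$, which is finite. By Lemma A.2(c), every $\tilde\Pi$ satisfies
$$\mathcal K\le\mathcal{KL}(\tilde\Pi,\Pi)+2\Gamma_n+Cn\,\tilde\Pi[\Delta^2].\tag{3.8}$$

Fix a small $t>0$ and take $\tilde\Pi$ to be the following product measure. The variable $\alpha$ has its prior law conditioned on $|\alpha-\alpha_0|\le t$. Each pair $(\rho_k,s_k)$ follows a mixture of its posterior marginal, with weight $1-t$, and its prior, with weight $t$.

Relative entropy is convex, and it is superadditive when the reference measure is a product. Hence
$$\mathcal{KL}(\tilde\Pi,\Pi)\le(1-t)\mathcal K+\log(C/t).$$
Under $\tilde\Pi$ the mean of $f$ is $(1-t)\bar f+tf_*$. The deviation from this mean is a sum of $N$ independent centred terms. Each has norm $\|\cdot\|_-\lesssim\|\cdot\|_1\lesssim1/N$, because $\beta>1/2$. So
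$$\tilde\Pi[\Delta^2]\lesssim\|\bar f-f_0\|_-^2+t^2+1/N.$$

Suppose that $\|\bar f-f_0\|_-\le t$, where $t\le\|f_*-f_0\|_-/2$. Then (B.2) with $w=0$ gives $\mathcal K\ge cN\ge cn/K$. Dividing (3.8) by $n$ yields
$$ct/K\le Ct^2+\big(2\Gamma_n+\log(C/t)+CK\big)/n.$$
For a small enough fixed $t$, this inequality fails with probability tending to one. This proves (a).

(b) If $d<d_0$, use (a) and (3.1). Otherwise (3.2) gives $E_0\mathcal{KL}(\Pi_n,\Pi^w)\lesssim n\epsilon_*^2\le2N$.

Let $\mathcal B=\{\|f-f_0\|_2\le\eta\}$. On $\mathcal B$, the vector $(\sqrt N\langle\psi_k,f-f_0\rangle)_{k\le N}$ has length at most $\eta\sqrt N$. Lemma B.2(a) therefore gives $\Pi^w(\mathcal B)\le(C\eta)^N$. Now use the entropy inequality
$$\Pi_n(\mathcal B)\log\frac1{\Pi^w(\mathcal B)}\le\mathcal{KL}(\Pi_n,\Pi^w)+\log2.$$
For small $\eta$ it gives $E_0\Pi_n(\mathcal B)\le1/2$, so $R_P\ge\eta^2/2$. ∎

It remains to construct truths at which the bias terms are attained.

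**Proposition 3.7.** *There is $\eta_0\in(0,1)$ such that $d^{2\beta+2\lambda+1}\le\eta_0n$ implies*
$$\sup_{\Theta_0}R_H\gtrsim d^{-2\beta-2\lambda},\qquad \sup_{\Theta_0}R_M\gtrsim d^{-2\lambda}.$$

*Proof.* Divide $I$ into $J$ equal cells and put
$$\sigma=c_*LJ^{-\lambda},\qquad \phi=\sigma J^{-1/2}\sum_{j\le J}\zeta_j,\qquad f_0=1+\phi.$$
Choose $c_*$ small, depending only on the model constants. Then $(\alpha_0,f_0)\in\Theta_0$ for all large $J$. By Lemma A.1,
$$\langle\phi,f_0\rangle=\|\phi\|_2^2=\sigma^2,\qquad\|\phi\|_-\lesssim J^{-\beta}\sigma,\qquad\|\phi\|_{H^\beta}\lesssim J^\beta\sigma.$$
By duality and (3.1), it suffices to find $J\asymp d$ for which
$$E_0\langle\phi,\bar f\rangle\le\sigma^2/2.\tag{3.9}$$

*Coarse grids.* Let $N\le n^{1/(2\beta+1)}$, and take $J=KN$ with $K$ a large integer. On each cell, $\bar f$ is within $CJ^{-2}$ of an affine function. Thus $|\langle\phi,\bar f\rangle|\le C\sigma J^{-2}$, and (3.9) follows.

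*Fine grids with $d$ large.* Take $J=\lceil Kd\rceil$. Let $w$ be the smooth function that Lemma B.3 associates with the constant function 1. Then (F) holds with $g=1$ and
$$\epsilon^2=\frac{d+\log n}n+\frac{N^2}{n^2}+J^{-2\beta}\sigma^2,$$
where $A$ depends only on the model constants. By (3.2),
$$E_0\|\bar f-1\|_{L^2(I)}^2\le C\Big(\frac{d+\log n}N+d^{-2\beta}+K^{-2\beta}\sigma^2\Big),$$
with $C$ independent of $K$ and $L$.

We make each of the three terms at most $\sigma^2/12$, using $\sigma\ge c_*L(2Kd)^{-\lambda}$.

* For the third term, fix $K$ large.
* For the second term, take $d\ge d_1$ with $d_1$ large if $\lambda<\beta$. If $\lambda=\beta=1$, use $L\ge L_0$.
* For the first term, note that $(d+\log n)/N\le d^{-2\lambda}\big(\eta_0+n^{-1/(2\beta+2\lambda+1)}\log n\big)$, and take $\eta_0$ small.

Since $\langle\phi,1\rangle=0$, the Cauchy–Schwarz inequality gives (3.9).

*Remaining case.* If $N>n^{1/(2\beta+1)}$ and $d$ is bounded, then $N\gtrsim n$. Apply Proposition 3.6(a) with $\theta_0=0$. ∎

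### 3.4. Proofs of the main results

*Proof of Theorem 3.1.* The upper bounds were proved in Subsection 3.2. The lower bounds for $R_H$ and $R_M$ follow from Proposition 3.7 and from Proposition 3.5 with $K=1/\eta_0$. For $R_P$, use $R_P\ge R_M$ if $N^{2\beta+1}\le n$, and Proposition 3.6(b) otherwise. ∎

*Proof of Theorem 3.2.* After decreasing $\lambda$ and increasing $L$, we may assume $\lambda<\beta$. If $N_n/n\to0$, then $d\to\infty$ and $d/n\to0$. Moreover, for large $n$,
$$d^{2\beta+1}/n=\min\big(t_n,\ t_n^{-1/(2\beta)}\big).$$
Sufficiency of the three conditions now follows from the upper bounds.

For necessity we pass to subsequences. If $N_n/n$ is bounded below, then Proposition 3.6(a) and (3.1) bound all three risks below. If $t_n$ converges in $(0,\infty)$, then Proposition 3.5 gives $R_P\ge R_M\gtrsim1$. If $t_n\to\infty$, then Proposition 3.6(b) gives $R_P\gtrsim1$.

Finally, $\Theta$ is compact under $\Delta$, which metrises convergence of $\alpha$ together with weak $L^2$ convergence of $f$. The map from $\vartheta$ to the finite measure defining weak consistency is continuous and injective. It is therefore a homeomorphism onto its image. By Lemma A.2(c), weak consistency and Hellinger consistency coincide. ∎

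*Proof of Corollary 3.3.* We recall the standard minimax argument. Take $J\asymp N_1$ and $\sigma$ as in Proposition 3.7, and consider
$$f_y=1+\eta\sigma J^{-1/2}\sum_jy_j\zeta_j,\qquad y\in\{0,1\}^J.$$
By Lemmas A.1 and A.2, the divergences between the laws of the samples are $O(\eta^2J)$. Vectors that differ in at least $J/8$ places give $L^2$ distance $\gtrsim\eta J^{-\lambda}$ and Hellinger distance $\gtrsim\eta J^{-\beta-\lambda}$.

For small $\eta$, the Varshamov–Gilbert bound and Fano's inequality bound the two minimax risks below by multiples of $N_1^{-2\lambda}$ and $N_1^{-2\beta-2\lambda}$. By Theorem 3.1 these orders are attained exactly when $d\asymp N_1$, which is the stated condition on $N$. The last assertion follows from Theorem 3.2. ∎

## 4. Example: Lipschitz perturbations with $\beta=1$

Take $\beta=1$, as in the theory of BGSS, with $\lambda=1$ and $L\ge L_0$. Theorem 3.1 gives the following orders.

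| $N$ | $1$ | $n^{1/5}$ | $n^{1/3}$ | $n^{3/5}$ | $n$ |
|---|---|---|---|---|---|
| Hellinger risk $\sup R_H$ | $1$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/5}$ | $1$ |
| Posterior mean, $\sup R_M$ | $1$ | $n^{-2/5}$ | $1$ | $n^{-2/5}$ | $1$ |
| Posterior draw, $\sup R_P$ | $1$ | $n^{-2/5}$ | $1$ | $1$ | $1$ |

The consistency theorems of BGSS apply to all three middle columns. With $n^{1/3}$ bins, however, neither a posterior draw nor the posterior mean recovers $e^{-\theta_0}$ in $L^2$, whatever the truth. With $n^{3/5}$ bins the mean recovers it at the optimal rate, while a draw still fails.

## 5. Outlook

Our proofs need $\beta>1/2$, which makes the embedding of $L^2(I)$ into $H^{-\beta}$ Hilbert–Schmidt. We make no claim for smaller $\beta$. That range includes the simulated example of BGSS, once its observation spacing is taken into account.

Theorem 3.1 also leaves out the case $1/2<\beta<1$ with $\lambda\ge\beta$, and its bias lower bound is not proved for small $L$ when $\lambda=\beta=1$. Theorem 3.2 covers both cases. Unknown $\beta$ and a prior on $N$ are not treated.

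## Appendix A. Technical results on the model

In this appendix, constants depend only on the model constants. We use freely that, for functions supported in $I$, multiplication by a fixed positive smooth function on $(0,\infty)$ preserves Sobolev norms up to constants.

**Lemma A.1.** *For a regular partition with $J$ cells, $g\in L^2(I)$ and $y\in\mathbb R^J$,*
$$\|g-Pg\|_-\lesssim J^{-\beta}\|g-Pg\|_2,\tag{A.1}$$
$$\Big\|\sum_jy_j\psi_j\Big\|_{H^\beta}\lesssim J^\beta|y|,\qquad\sum_j\langle\psi_j,g\rangle^2\lesssim J^{2\beta}\|g\|_-^2.\tag{A.2}$$
*The bounds (A.2) also hold with $\zeta$ in place of $\psi$. Moreover:*

*(a) The quadratic form $\|g-Pg\|_-^2$ on $L^2(I)$ has operator norm $\lesssim J^{-2\beta}$ and trace $\lesssim J^{1-2\beta}$.*

*(b) Let $\mathcal C$ be a symmetric convex body in a subspace of $L^2(I)$ of dimension at most $qJ$, with $\|g\|_2\le R$ on $\mathcal C$. Then $\{g\in\mathcal C:\|g\|_-\le J^{-\beta}R\}$ has volume at least $e^{-CJ}\operatorname{vol}\mathcal C$.*

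*Proof.* The bounds $\|\phi-P\phi\|_{L^2(I)}\lesssim J^{-s}\|\phi\|_{H^s}$ and $\|\sum y_j\psi_j\|_{H^s}\lesssim J^s|y|$ are elementary for $s=0$ and $s=q$. Interpolation gives them for $s=\beta$. Duality then gives (A.1) and (A.2).

By (A.1) and the min-max principle, the $j$th eigenvalue of the form $\|g\|_-^2$ on $L^2(I)$ is $O(j^{-2\beta})$. The form in (a) therefore has eigenvalues $O((j\vee J)^{-2\beta})$. Summing them proves (a).

It also follows that the unit ball of $L^2(I)$ is an ellipsoid in $H^{-\beta}$ with semi-axes $O(j^{-\beta})$. By the classical entropy bound for such ellipsoids, it can be covered by $e^{CJ}$ balls of radius $J^{-\beta}$. So some $\mathcal C'\subset\mathcal C$ has $\|\cdot\|_-$-diameter at most $2J^{-\beta}R$ and volume at least $e^{-CJ}\operatorname{vol}\mathcal C$. For any $g'\in\mathcal C'$, the set $(\mathcal C'-g')/2$ is contained in the set in (b). ∎

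**Lemma A.2.** *Let $\vartheta,\vartheta'\in\Theta$ and $\ell=\log(p_\vartheta/p_{\vartheta'})$. Then:*

*(a) $p_\vartheta(x)\asymp x^{\beta-1}e^{-\alpha x}$ on $(0,\infty)$;*

*(b) $\int_0^\infty\ell^2(x)\,x^{\beta-1}e^{-\underline\alpha x/2}\,\mathrm dx\lesssim\Delta(\vartheta,\vartheta')^2$;*

*(c) $h^2(p_\vartheta,p_{\vartheta'})\asymp\mathcal{KL}(p_\vartheta,p_{\vartheta'})\asymp\Delta(\vartheta,\vartheta')^2$.*

*Proof.* Put
$$\kappa(x)=\frac{x^{\beta-1}}{\Gamma(\beta)}\mathbf 1_{x>0},\qquad u=\frac{\beta(f-1)}x\mathbf 1_I,\qquad e_u=\sum_{j\ge1}\frac{u^{*j}}{j!}.$$
Comparing Laplace transforms gives
$$p_\vartheta(x)=c_\vartheta e^{-\alpha x}(\kappa+\kappa*e_u)(x),\qquad c_\vartheta=\alpha^\beta\exp\Big(-\int e^{-\alpha y}u(y)\,\mathrm dy\Big)\asymp1.\tag{A.3}$$
Let $\Phi_u=1+(\kappa*e_u)/\kappa$. It equals 1 on $(0,a]$.

(a) The function $u^{*j}$ is bounded by $C^j$ and supported in $[ja,jb]$. Hence $|e_u(y)|\lesssim e^{-y}$. Split the convolution $\kappa*e_u(x)$ at $y=x/2$. This shows that $\Phi_u$ is bounded and that $\Phi_u(x)=\exp(\int u)+O(1/x)$, uniformly in $u$.

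It remains to bound $p_\vartheta$ below on a fixed interval $[a,T]$. Differentiating the Laplace transform gives the identity
$$xp_\vartheta(x)=\int_0^xyv(y)p_\vartheta(x-y)\,\mathrm dy.$$
Since $yv(y)\gtrsim1$ on $(0,T]$, the right side is $\gtrsim\int_0^ap_\vartheta\gtrsim1$.

(b) Put $D=\kappa*(e_u-e_{u'})$ and $u_t=e^{-tx}u$. For fixed $t>0$, the function $e^{-tx}D$ has Fourier transform
$$(t+\mathrm iz)^{-\beta}\big(e^{\hat u_t(z)}-e^{\hat u'_t(z)}\big).$$
The transforms $\hat u_t$ are uniformly bounded, so $\|e^{-tx}D\|_2\lesssim\|f-f'\|_-$. For a large fixed $t$ they are bounded by $1/2$, and then the reverse inequality holds as well.

Now write
$$\ell=\log(c_\vartheta/c_{\vartheta'})-(\alpha-\alpha')x+\log(\Phi_u/\Phi_{u'}).$$
The first term is $O(\Delta(\vartheta,\vartheta'))$. By (a), the last has modulus $\asymp|D|/\kappa$, and it vanishes on $(0,a]$. Taking $t=\underline\alpha/8$ proves (b).

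(c) For positive densities $p,p'$ with log-ratio $\ell$,
$$\tfrac14(p\wedge p')\ell^2\le(\sqrt p-\sqrt{p'})^2\le\tfrac14(p\vee p')\ell^2,\qquad h^2\le\mathcal{KL}\le\tfrac12\int(p\vee p')\ell^2.\tag{A.4}$$
The upper bounds in (c) follow from (a) and (b).

Conversely, $h^2\gtrsim\int\ell^2\kappa e^{-\overline\alpha x}$. Since $\ell$ is affine on $(0,a)$, this gives $|\log(c_\vartheta/c_{\vartheta'})|+|\alpha-\alpha'|\lesssim h$. Subtracting the affine part of $\ell$, we obtain, for large $t$,
$$h^2\gtrsim\int_a^\infty D^2\kappa^{-1}e^{-\overline\alpha x}\,\mathrm dx\gtrsim\|e^{-tx}D\|_2^2\gtrsim\|f-f'\|_-^2.\qquad∎$$

## Appendix B. Technical results on the prior

**Lemma B.1.** *For bounded $w$, a regular partition with $J$ cells, and any probability measure $\tilde\Pi$,*
$$\Pi^w\big(\|(1-P)(f-m_w)\|_->t\big)\le\exp(CJ-cNJ^{2\beta}t^2),\tag{B.1}$$
$$N\|\tilde\Pi[f]-m_w\|_2^2\lesssim\mathcal{KL}(\tilde\Pi,\Pi^w).\tag{B.2}$$

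*Proof.* Hoeffding's lemma, applied on each bin, gives
$$\Pi^w[e^{\langle g,f-m_w\rangle}]\le e^{C\|g\|_2^2/N},\qquad g\in L^2(I).$$
The Donsker–Varadhan inequality with $g=cN(\tilde\Pi[f]-m_w)$ gives (B.2).

For (B.1), integrate the display over a centred Gaussian $g$ whose covariance is $2cNJ^{2\beta}$ times the operator of Lemma A.1(a). For small $c$, the bounds on its norm and trace give
$$\Pi^w\big[\exp\big(cNJ^{2\beta}\|(1-P)(f-m_w)\|_-^2\big)\big]\le e^{CJ}.$$
Markov's inequality finishes the proof. ∎

The next lemma gives the density estimates that keep logarithmic factors out of Theorem 3.1.

**Lemma B.2.** *Let $\|w\|_\infty\le A$. The following hold under $\Pi^w$.*

*(a) For the partition into bins, the variables $\sqrt N\langle\psi_k,f\rangle$ are independent and have densities bounded by $C$.*

*(b) Fix a finite orthonormal system of smooth functions on $[0,1]$. Let $\varphi$ be the vector of their normalised copies on a block of $m$ consecutive bins. Put $T=\sqrt N\langle\varphi,f-m_w\rangle$. If $m\ge m_0$, then $T$ has a density bounded by $C$, and this density is at least $ce^{-C|y|^2}$ at every $y$ with $|y|\le c\sqrt m$.*

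*Proof.* Given the slopes, the variables $W_k=e^{-\rho_k}$ are independent. Their densities are proportional to $y^{-1}e^{t_ky}$ on $[e^{-\overline\theta},e^{\overline\theta}]$, with $|t_k|\le C$. Since $\psi\ge0$, the variable in (a) is $W_k$ times a factor of order one that depends only on $s_k$. This proves (a).

The conditional variances of the $W_k$ are of order one. Their conditional characteristic functions are bounded in modulus by $(1+cz^2)^{-1/2}$. This follows from a Taylor expansion near zero, integration by parts for large $z$, and compactness in between.

Up to a constant vector, $T=\sum_kW_ka_k$, where
$$a_k=\sqrt N\int_{B_k}\varphi(x)e^{-s_kx}\,\mathrm dx,\qquad |a_k|\lesssim m^{-1/2}.$$
By the mean value theorem, $\sum_k(z\cdot a_k)^2$ is comparable to a Riemann sum for $\int(z\cdot\varphi)^2=|z|^2$. For large $m$ it is therefore $\asymp|z|^2$, whatever the slopes.

It follows that $\operatorname{Cov}T\asymp\mathrm{Id}$. The lower bound comes from the conditional covariance, and the upper bound from independence and $|a_k|\lesssim m^{-1/2}$. It also follows that at least $cm$ of the numbers $(z\cdot a_k)^2$ exceed $c|z|^2/m$. Hence, for large $m$,
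$$|\Pi^w[e^{\mathrm iz\cdot T}]|\le(1+c|z|^2/m)^{-c'm}\le(1+c''|z|^2)^{-\dim T}.$$
Fourier inversion bounds the density of $T$ from above.

Next consider any sequence of such vectors $T$ with $m\to\infty$ and convergent covariances. By Lyapunov's theorem and dominated convergence, their densities at zero converge to that of the Gaussian limit. So the density at the mean is at least $c$ for $m\ge m_0$. All these bounds hold uniformly over tilts bounded by $A+1$.

Finally let $\Lambda(z)=\log\Pi^w[e^{z\cdot T}]$, which is nonnegative. Tilting by $e^{z\cdot T}$ replaces $w$ by $w+N^{-1/2}z\cdot\varphi$. For $|z|\le c\sqrt m$ this tilt is bounded by $A+1$, so $\nabla^2\Lambda\asymp\mathrm{Id}$ on that ball.

For $|y|\le c'\sqrt m$, minimise $\Lambda(z)-z\cdot y$ over the ball. This gives $z$ with $\nabla\Lambda(z)=y$ and $|z|\lesssim|y|$. The density of $T$ at $y$ is $e^{\Lambda(z)-z\cdot y}$ times the tilted density at its own mean. It is therefore at least $ce^{-C|y|^2}$. ∎

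**Lemma B.3.** *Let $\lambda<\beta$ or $\lambda=\beta=1$. For $\vartheta_0\in\Theta_0$ there is $w$ with*
$$\|w\|_\infty\lesssim1,\qquad\|w\|_{H^\beta}\lesssim d^{\beta-\lambda},\qquad\|m_w-f_0\|_\infty\lesssim d^{-\lambda}.$$
*For $f_0=1$ one can instead take a fixed $w\in C_c^\infty$, depending only on the model constants, with $\|m_w-f_0\|_\infty\lesssim1/N$.*

*Proof.* Put
$$F(x,t)=\frac{\Pi[f(x)e^{t|I|f(x)}]}{\Pi[e^{t|I|f(x)}]}.$$
This function is smooth, does not depend on $N$, and has $\partial_tF>0$. As $t\to\pm\infty$ it tends to $e^{\pm\overline\theta(1+x)}$. So the equation $F(x,w_0(x))=f_0(x)$ defines a bounded $\lambda$-Hölder function $w_0$ on $I$, with bounds uniform over $\Theta_0$.

Extend $w_0$ to a Hölder function with compact support, and let $w$ be its mollification at scale $1/d$. Then $\|w-w_0\|_\infty\lesssim d^{-\lambda}$. Mollifications at scales $2^{-j}$ and $2^{-j-1}$ differ by $O(2^{j(\beta-\lambda)})$ in $H^\beta$. Summing gives the bound on $\|w\|_{H^\beta}$ when $\lambda<\beta$. When $\lambda=\beta=1$, that bound holds because $w$ is Lipschitz.

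For $x\in B_k$ we have $N\int_{B_k}wf=|I|w(x)f(x)+O(N^{-\lambda})$. Since $d\le N$, this gives
$$m_w(x)=F(x,w(x))+O(N^{-\lambda})=f_0(x)+O(d^{-\lambda}).$$
For $f_0=1$ the function $w_0$ is smooth, and no mollification is needed. ∎

*Proof of Proposition 3.4(i) in situation (C).* Put $\delta=N^\beta\epsilon$, so that $N^{-\lambda}\le\delta\le\sqrt2$. Condition on slopes satisfying $\max_k|s_k|\le(\overline\theta-\theta^\circ)/(2b)$. This event has prior probability at least $c^N$.

Let $S$ be the span of the functions $e^{-s_kx}\mathbf 1_{B_k}$. Interpolating $f_0$ at one point of each bin gives an element of $S$ within $CN^{-\lambda}$ of $f_0$ in supremum norm.

Group the bins into $\lfloor N/q\rfloor$ nearly equal blocks. In each block, adjust the first $q$ coefficients so that the moments of order less than $q$ agree with those of $f_0$. After rescaling, and up to column factors of order one, the matrix of this linear system is
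$$\Big(\int_{k-1}^ky^i\,\mathrm dy\Big)_{0\le i<q,\ 1\le k\le q}+O(1/N).$$
The leading matrix is invertible, because a polynomial whose integrals vanish on $q$ disjoint intervals has $q$ zeros. The adjustments are therefore $O(N^{-\lambda})$. By (A.1), the resulting $f_1\in S$ satisfies
$$\|f_1-f_0\|_\infty\lesssim N^{-\lambda},\qquad\|f_1-f_0\|_-\lesssim N^{-\beta-\lambda}\le\epsilon.$$

For large $d_0$ and small $c$, the cube of side $c\delta$ centred at the coefficients of $f_1$ lies in the support of $(e^{-\rho_k})_{k\le N}$. The density there is at least $c^N$. We also have $\Pi(|\alpha-\alpha_0|\le\epsilon)\ge1/n$. Lemma A.1(b) now gives
$$\Pi(\Delta\le C_1\epsilon)\ge n^{-1}(c\delta)^N.$$

Take the partition into bins. By Lemma B.2(a), the prior density of $\xi$ is at most $(C\sqrt{N^{2\beta+1}/n})^N\le(C\delta)^N$. Its density under $\mu$ is thus at most $nC^N\le e^{Cn\epsilon^2}$. ∎

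*Proof of Proposition 3.4(i) and (ii) in situation (F).* Group the bins into $J=\lceil d/(2m_0)\rceil$ nearly equal blocks. Each has at least $m_0$ bins. Put $\gamma=\|g-m_w\|_\infty$, so that $N\gamma^2\le A^2n\epsilon^2$.

Use Legendre coordinates on each block for $\sqrt N\,P(f-g)$. On a block of $m$ bins, these differ from the vector $T$ of Lemma B.2(b) by a shift of length at most $C\gamma\sqrt m$. Take $\gamma_0$ small and $m_0$ large. On the product of the $J$ unit balls, the joint $\Pi^w$-density of these coordinates is then at least
$$e^{-C(J+N\gamma^2)}\ge e^{-Cn\epsilon^2}.$$

This product has volume at least $c^J$, and on it $\|P(f-g)\|_2\le\sqrt{J/N}$. Also $J^{-\beta}\sqrt{J/N}\asymp\sqrt{d/n}\le\epsilon$. Lemma A.1(b) therefore gives
$$\Pi^w(\|P(f-g)\|_-\le C\epsilon)\ge e^{-Cn\epsilon^2}.$$

By (A.1), $\|(1-P)(m_w-g)\|_-\lesssim\epsilon$. By (B.1), for large $K$ the event $\|(1-P)(f-m_w)\|_->K\epsilon$ has probability at most half the last lower bound. Including $\alpha$ costs a factor $1/n$. Hence
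$$\Pi^w(\Delta\le C_1\epsilon)\ge e^{-Cn\epsilon^2}.$$

The density $\mathrm d\Pi/\mathrm d\Pi^w$ is proportional to $e^{-N\langle w,f-f_0\rangle}$, and
$$|N\langle w,f-f_0\rangle|\le N\|w\|_{H^\beta}\Delta\le An\epsilon\Delta.$$
The normalising constant cancels in $\mu$, which gives (ii).

Under $\Pi^w$, the variables $\xi_j=\sqrt N\langle\psi_j,f-f_0\rangle$ are independent and have bounded densities, by Lemma B.2(b). Together with (ii), this proves (i). ∎

**Lemma B.4.** *In the setting of Proposition 3.4, we have $\mu(\Delta\le r)\le e^{Cn\epsilon r}$ for $r\ge\epsilon$. Moreover, given $\eta,K>0$, there are a constant $C'$ and a linear space $S$ of dimension at most $C'd$ such that*
$$\mu\big(\Delta\le r,\ \operatorname{dist}(f-f_0,S)>\eta r\big)\le e^{C'n\epsilon r-Knr^2},\qquad r\ge\epsilon,$$
*where the distance is taken in $\|\cdot\|_-$.*

*Proof.* On $\{\Delta\le r\}$ we have $|\xi|\lesssim\sqrt n\,r$. The corresponding ball in $\mathbb R^J$ has volume at most $(Cr\sqrt{n/J})^J\le e^{Cr\sqrt{nJ}}$. The first claim follows from Proposition 3.4(i).

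The first claim implies the second when $r$ is at most a fixed multiple of $\epsilon$. So we may assume that $r/\epsilon$ is large.

In situation (C), let $S$ consist of the piecewise polynomials of degree less than $q$ on the bins. By (A.1), the distance is $O(N^{-\beta-\lambda})=O(\epsilon)$ on the support of the prior. The set in question is then null.

In situation (F), let $S$ consist of such piecewise polynomials on $\lceil K'd\rceil$ equal cells, with $K'\ge1$. The distance is at most $\|(1-P)(f-m_w)\|_-+C\epsilon$. By Proposition 3.4(ii) and (B.1), the set has measure at most
$$\exp\big(Cn\epsilon r+CK'd-cK'^{2\beta}\eta^2nr^2\big).$$
Choose $K'$ large. ∎

## Appendix C. Technical results on the likelihood

*Proof of Proposition 3.4(iii).* Let $\mathcal L(\vartheta)=\prod_i(p_\vartheta/p_0)(Z_i)$ and $G=\log\mathcal L-E_0\log\mathcal L$. By Lemma A.2(c), there is $c_1>0$ with
$$\log\mathcal L\le G-2c_1n\Delta^2.$$

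Lemma A.2(a) gives $|\log(p_\vartheta/p_{\vartheta'})|\le C+|\alpha-\alpha'|x$. Combine this with Lemma A.2(b) and the inequality $e^y\le1+y+y^2e^{|y|}$. We obtain
$$E_0e^{t(G(\vartheta)-G(\vartheta'))}\le e^{C_3t^2n\Delta(\vartheta,\vartheta')^2}\quad\text{if }|t|\le2\text{ and }|t||\alpha-\alpha'|\le\underline\alpha/2.\tag{C.1}$$

Choose $\tau,\eta>0$ with
$$8\tau\overline\alpha\le\underline\alpha,\qquad 8C_3\tau\le c_1/16,\qquad 64C_3\eta^2\le c_1/16.$$
Take $S$ from Lemma B.4 with this $\eta$ and with $K=16C_3$. We claim that for $i=1,2$,
$$E_0\Big(\int\mathcal L^ie^{c_1n\Delta^2}\mathrm d\mu\Big)^\tau\le e^{Cn\epsilon^2},\qquad E_0\Big(\int\mathcal L\,\mathrm d\mu\Big)^{-\tau}\le e^{Cn\epsilon^2}.\tag{C.2}$$

For the second bound, restrict $\mu$ to $\{\Delta\le C_1\epsilon\}$, where it is a probability measure. On that set, (C.1) and Lemma A.2(c) give $E_0\mathcal L^{-\tau}\le e^{Cn\epsilon^2}$. Jensen's inequality completes the argument.

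For the first bound, split $\Theta$ into the ball $\{\Delta\le\epsilon\}$ and the shells $\{r/2<\Delta\le r\}$ with $r=2^j\epsilon$, $j\ge1$. For the ball put $r=\epsilon$. On each piece the integrand is at most
$$\exp(iG+c_1n\epsilon^2-c_1nr^2/4).$$

Divide each piece into cells as follows. The part where $\operatorname{dist}(f-f_0,S)\le\eta r$ splits into $e^{Cd}$ cells of $\Delta$-diameter at most $4\eta r$, by covering a ball in $\mathbb R\times S$. The remaining part is one cell of diameter at most $2r$. Then cut every cell into boundedly many subcells on which $\alpha$ varies by at most $\underline\alpha/4$.

Let $\mathcal A$ be one of these cells and fix $\vartheta'\in\mathcal A$. The Cauchy–Schwarz and Jensen inequalities, followed by (C.1), give
$$
\begin{aligned}
E_0\Big(\int_{\mathcal A}e^{iG}\mathrm d\mu\Big)^\tau
&\le\big(E_0e^{2\tau iG(\vartheta')}\big)^{1/2}\Big(\int_{\mathcal A}E_0e^{i(G-G(\vartheta'))}\mathrm d\mu\Big)^\tau\\
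&\le\mu(\mathcal A)^\tau\exp\big(8C_3\tau^2nr^2+4C_3\tau n\operatorname{diam}(\mathcal A)^2\big).
\end{aligned}
$$
For both kinds of cell, Lemma B.4 and the choice of constants bound this by $\exp\{\tau(Cn\epsilon r+c_1nr^2/8)\}$.

The map $x\mapsto x^\tau$ is subadditive. The first expectation in (C.2) is therefore at most
$$e^{Cn\epsilon^2}\sum_{j\ge0}\exp\{\tau n\epsilon^2(C2^j-c_14^j/8)\}\le e^{C'n\epsilon^2}.$$
This proves (C.2).

Take $i=1$ and apply the Cauchy–Schwarz and Jensen inequalities once more. We get
$$E_0\Pi_n[e^{c_1\tau n\Delta^2/2}]\le e^{Cn\epsilon^2}.$$
Thus $E_0\Pi_n(\Delta>r)\le e^{Cn\epsilon^2-cnr^2}$, which implies $E_0\Pi_n[\Delta^4]\lesssim\epsilon^4$.

Finally, $V=\log\int\mathcal L^2\mathrm d\mu-2\log\int\mathcal L\,\mathrm d\mu$. For any positive random variable $Y$ we have $E(\log Y)^+\le\tau^{-1}\log(1+EY^\tau)$. So (C.2) with $i=2$ gives $E_0V^+\lesssim n\epsilon^2$. ∎

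## References

Belkin, M., Hsu, D., Ma, S. and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proc. Natl. Acad. Sci. USA* 116.

Belomestny, D., Gugushvili, S., Schauer, M. and Spreij, P. (2019). Nonparametric Bayesian inference for Gamma-type Lévy subordinators. *Commun. Math. Sci.* 17, 781–816.

Belomestny, D., van der Meulen, F. and Spreij, P. (2023). Nonparametric Bayesian inference for stochastic processes with piecewise constant priors. arXiv:2305.07432.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99.

Gamboa, F. and Gassiat, E. (1997). Bayesian methods and maximum entropy for ill-posed inverse problems. *Ann. Statist.* 25, 328–350.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

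Gugushvili, S., van der Meulen, F. and Spreij, P. (2015). Nonparametric Bayesian inference for multidimensional compound Poisson processes. *Mod. Stoch. Theory Appl.* 2.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Kappus, J. (2015). Nonparametric estimation for irregularly sampled Lévy processes. arXiv:1511.05780.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39.

Lassas, M. and Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20.

Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 223–248.

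Nickl, R. and Söhl, J. (2019). Bernstein–von Mises theorems for statistical inverse problems II: compound Poisson processes. *Electron. J. Stat.* 13.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32.

Wang, Z. and Martin, R. (2021). Gibbs posterior inference on a Lévy density under discrete sampling. arXiv:2109.06567.
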